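# THE PRICE OF ADAPTATION TO GENERAL SOURCE CONDITIONS UNDER CORRELATED NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discretized linear ill-posed problems with polynomially decaying singular values and Gaussian noise of level $\delta$ and known covariance. Adaptive regularization is known to attain, up to a logarithm, the rate belonging to the worst covariance in a given class. We determine how closely one can approach the minimax error for the covariance which is actually present. For spectral discretization of accuracy $\delta$ and normalized operator monotone source conditions, the largest unavoidable loss is a factor $\delta^{-1/2}$, up to $\sqrt{\log(1/\delta)}$. For such source conditions below $t^\mu$, $0<\mu<1$, without normalization, we find the exact order of the worst additive loss for any leading constant larger than one. It is governed by the rate for deterministic noise and by the condition number of the discretized operator.

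## 1. INTRODUCTION

We wish to recover $x$ from finitely many functionals of

$$y_\delta=Ax+\delta\xi, \tag{1}$$

where $A$ is a compact injective operator between Hilbert spaces, with singular values of order $j^{-r}$, and $\xi$ is centered Gaussian noise with covariance $K$.

Mathé and Pereverzev [14] studied this problem for the class $\mathcal K_p$ of covariances whose trace on $n$-dimensional subspaces grows at most like $n^{1/p}$. For solutions in a source set $A_\varphi$ with unknown operator monotone $\varphi$, their procedure attains the rate $\varphi(\Theta_p^{-1}(\delta))$, where $\Theta_p(t)=t^{1/2+1/(4rp)}\varphi(t)$, up to a factor $\sqrt{\log(1/\delta)}$. Their lower bound uses a least favorable covariance, which is diagonal in the singular basis. Other members of $\mathcal K_p$ allow much smaller errors. We ask whether a procedure which knows $K$ can be optimal, up to a logarithm, for each individual covariance.

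It cannot. General source conditions are not linearly ordered, and two of them may require incompatible ways of cancelling the same noise. We prove the following.

* With the spectral discretization of accuracy $\delta$ there are two operator monotone source conditions and a covariance of rank one, depending on $\delta$, such that each condition permits the error $O(\delta)$, while their union forces an error of order $\sqrt\delta$ at least (Theorem 2). For this discretization and $\varphi(1)=1$, the ratio $\delta^{-1/2}$ is the worst possible, up to $\sqrt{\log(1/\delta)}$ (Theorem 4).
* If the amount of data is unrestricted, then for *any* two incomparable concave index functions there is a fixed covariance under which both minimax errors vanish, while the minimax error on the union is positive (Theorem 3).
* Additively the loss is smaller. For every known $K\in\mathcal K_p$ and every discretization of accuracy $\delta$, the individual minimax errors are attained with leading constant arbitrarily close to one and an explicit remainder (Theorem 1). For operator monotone source conditions below a given $t^\mu$, $0<\mu<1$, the best remainder which holds uniformly has the exact order
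$$\bigl(\delta\,\min\{L,n_\delta\}^{1/(2p)}\bigr)^{2\mu/(2\mu+1)}$$
(Theorem 5). Here $L\ge2\log(1/\delta)$ bounds the logarithm of the condition number of the discretized operator, and $n_\delta$ is the optimal amount of data from [14].

For $p<\infty$ and polynomially conditioned discretizations this remainder is smaller than the rate in [14] by a power of $\delta$. Without a bound on the condition number it equals that rate.

We briefly discuss earlier work. For white noise and mildly ill-posed problems, adaptation without loss in order is known; see Cavalier and Tsybakov [6] and, for Lepskiĭ-type rules, Li and Werner [13]. Johnstone and Paul [10] treat covariances comparable to diagonal ones. For a single linear functional, Cai and Low showed that adaptation to non-nested convex classes may cost a power of the noise level [5], and that a union of $M$ classes may cost $\sqrt{\log M}$ [4]. Our lower bounds are related in spirit, but they concern the whole solution and source sets generated by one operator.

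The closest general result is due to Juditsky and Nemirovski [11]. Up to logarithms, they reduce estimation over a finite union of convex sets to pairwise unions. They obtain adaptation under the hypothesis that a pairwise union is no harder than its members. We show that this hypothesis fails for source sets, and we determine the resulting loss.

Section 2 fixes the setting. The adaptive procedure is given in Section 3 and the lower bounds in Section 4. In Section 5 we show that the bounds match. An abstract selection principle is proved in the Appendix.

## 2. SETUP

Constants $c,C,\delta_0>0$ may change from line to line. They never depend on $\delta$, the covariance or the discretization.

**2.1. The operator and the data.** Let $A\colon X\to Y$ act between real Hilbert spaces, with singular system $Au_j=\sqrt{s_j}\,v_j$, where $1=s_1\ge s_2\ge\dots>0$. We write $x(j):=\langle x,u_j\rangle$.

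**Assumption 1.** *For some $r>0$ we have $s_j\asymp j^{-2r}$.*

In particular there is $c_0\in(0,1)$ with $s_{2j}\ge c_0s_j$ for all $j$. This assumption is in force in Sections 4 and 5. It is not needed in Section 3.

A *design* is an orthogonal projection $Q$ of finite rank in $Y$, and the data are $Qy_\delta$. Let $\mathcal Q(\delta,L)$ consist of the designs for which $\|(I-Q)A\|\le\delta$ and all nonzero singular values of $QA$ are at least $e^{-L}$.

The *spectral design* $Q_\delta$ projects onto the span of $v_1,\dots,v_N$, where $N:=\#\{j: s_j>\delta^2\}$. It belongs to $\mathcal Q(\delta,\log(1/\delta))$. Its rank $N\asymp\delta^{-1/r}$ is the amount of data which the procedure in [14] uses at its finest level.

**2.2. The noise.** We use the class from [14], with its constant normalized to one.

**Assumption 2.** *The covariance is known and belongs to $\mathcal K_p$, $1\le p\le\infty$, that is,* $\operatorname{trace}QKQ\le(\operatorname{rank}Q)^{1/p}$ *for every design $Q$.*

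Thus $\mathcal K_\infty\subset\mathcal K_p\subset\mathcal K_1$, where $\mathcal K_\infty$ is given by $\operatorname{trace}K\le1$ and $\mathcal K_1$ by $\|K\|\le1$.

**2.3. Source conditions.** An *index function* is a continuous nondecreasing $\varphi\colon(0,1]\to(0,1]$ with $\varphi(0+)=0$. Absorbing the radius into $\varphi$, we put

$$\|x\|_\varphi^2:=\sum_j\frac{x(j)^2}{\varphi(s_j)^2},\qquad A_\varphi:=\{x:\|x\|_\varphi\le1\}.$$

For $m\ge1$ let $\mathcal I_m$ be the class of index functions for which $\varphi(t)/t^m$ is nonincreasing. Let $\mathcal M$ be the class of index functions which extend to operator monotone functions on $(0,\infty)$.

We need two facts from [1, Chapt. V]. Nonnegative operator monotone functions on $(0,\infty)$ are concave, so $\mathcal M\subset\mathcal I_1$. Convergent nonnegative combinations of $t$ and of the functions $t/(t+s)$, $s>0$, are operator monotone.

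*Remark 1.* In [14] the function $\varphi$ is operator monotone on $(0,b)$ for some $b>1$. Then $u\mapsto\varphi(bu/(1+u))$ is concave, so $\varphi(t)(b-t)/t$ is nonincreasing. Hence $\varphi\in\mathcal I_m$ with $m=b/(b-1)$.

The rate for bounded deterministic noise is

$$\rho_\varphi(\delta):=\inf_{0<\alpha\le1}\bigl\{\varphi(\alpha)+\delta/\sqrt\alpha\bigr\}.$$

With $\Theta(t):=\sqrt t\,\varphi(t)$ and $\delta\le\varphi(1)$, it lies between $\varphi(\Theta^{-1}(\delta))$ and twice this value. For $\delta\le1\le\lambda$ the definition gives

$$\max\{\delta,\varphi(\delta^2)\}\le\rho_\varphi(\delta)\le\rho_\varphi(\lambda\delta)\le\lambda\rho_\varphi(\delta). \tag{2}$$

**2.4. The error criterion.** Given $K$ and $Q$, for an estimator $\hat x=\hat x(Qy_\delta)$ and a set $F\subset X$ we let

$$e(x,\hat x,\delta):=(\mathbf E\|x-\hat x\|^2)^{1/2},\quad e(F,\hat x,\delta):=\sup_{x\in F}e(x,\hat x,\delta),\quad e(F,\delta):=\inf_{\hat x}e(F,\hat x,\delta).$$

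No supremum over $K$ is taken here. Estimators may be randomized, since averaging over the randomization does not increase the error. Because noise can be added to the data, $e(F,\delta)$ is nondecreasing in $\delta$ and in $K$. Also $e(\lambda F,\lambda\delta)=\lambda e(F,\delta)$.

Let $\sigma$ be uniform on $\{0,1\}$, let $g$ be an independent standard normal variable, and let $0\le h\le1$. Every test for $\sigma$ based on $h\sigma+g$ errs with probability at least $P(g>1/2)>1/4$. Hence every estimator $\hat\sigma$ based on $h\sigma+g$ and on independent variables obeys

$$\mathbf E(\hat\sigma-\sigma)^2\ge1/16. \tag{3}$$

Call $z\in X$ *invisible* if $QAz=\delta(QKQ)^{1/2}h$ for some $\|h\|\le1$. This is equivalent to $QAz\otimes QAz\le\delta^2QKQ$, where $y\otimes y:=\langle\cdot,y\rangle y$.

**Lemma 1.** *If $x,x'\in F$ and $x-x'$ is invisible, then $e(F,\delta)\ge\|x-x'\|/4$.*

*Proof.* Take $h$ of minimal norm. For the solutions $x'+\sigma(x-x')$ there is a sufficient statistic distributed as $\|h\|\sigma+g$. Project the estimator onto the line through $x,x'$ and apply (3). □

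## 3. THE ADAPTIVE PROCEDURE

We select among finitely many candidates, each nearly minimax for some source condition. To compare them it suffices to estimate finitely many linear functionals of $x$. This can be done at almost the deterministic rate, using a one-parameter family of linear pilot estimators.

**3.1. A selection principle.**

**Proposition 1.** *Suppose that $Q\xi$ has the law of $T\zeta$, where $T$ is linear and $\zeta$ is a centered Gaussian element of $QY$ with covariance in $\mathcal K_p$. Let $G_0,\dots,G_J\colon QY\to X$ be linear, with*

$$\delta\|G_lT\|\le\omega_l,\qquad\omega_0\le\dots\le\omega_J.$$

*Let $\hat x_1,\dots,\hat x_M$ be estimators, let $0<\tau\le1$ and $\beta\ge0$, and put $\kappa:=(\log(2M^2(J+1)))^{1/(2p)}+\beta$.*

*There is an estimator $\hat x$ with the following property. Whenever $x\in X$, $j\le J$ and $b\ge0$ satisfy $\|G_lQAx-x\|\le b+\omega_l$ for all $l\ge j$, we have*

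$$e(x,\hat x,\delta)\le\min_ie(x,\hat x_i,(1+\tau)\delta)+Cb+C\tau^{-1/2}\bigl(\kappa\omega_j+e^{-\beta^2/4}\omega_J\bigr).$$

*The constant $C$ is absolute.*

The proof is given in the Appendix.

**3.2. The candidates.** The number of candidates depends on the conditioning of the design.

**Lemma 2.** *Let $m\ge1$, $\delta\le1/4$, $L\ge\log(1/\delta)$, $Q\in\mathcal Q(\delta,L)$ and $0<\tau\le1$. There are estimators $\hat x_1,\dots,\hat x_M$, with $\log M\le C(m)L/\tau^2$, such that for each $\psi\in\mathcal I_m$ one of them obeys*

$$e(A_\psi,\hat x_i,(1+\tau)\delta)\le(1+\tau)^2e(A_\psi,\delta)+2\psi(\delta^2)+\delta^2.$$

*Proof.* Put $B:=QA$ and $t_*:=\tau^2e^{-2L}/2\le\delta^2$. Let $P$ project onto the span of the $u_j$ with $s_j\ge t_*$. For $y$ in the range of $B$,

$$\|PB^*y\|^2=\|B^*y\|^2-\|(I-P)A^*y\|^2\ge\tfrac12e^{-2L}\|y\|^2.$$

So $BP$ maps onto the range of $B$ and has a right inverse of norm at most $\sqrt2e^L$. For $x\in A_\psi$ we have $\|B(I-P)x\|\le\sqrt{t_*}\,\psi(t_*)$. Hence there is $h\in PX$ with $Bh=B(I-P)x$ and $\|h\|\le\tau\psi(t_*)$. The element $x':=Px+h\in PX$ satisfies

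$$Bx'=Bx,\qquad\|x'\|_\psi\le1+\tau,\qquad\|x-x'\|\le2\psi(\delta^2). \tag{4}$$

If $\psi(1)\le\delta^2$, the zero estimator suffices, and we include it among the candidates. Otherwise $f(u):=-\log\psi(e^{-u})$ is nondecreasing and $m$-Lipschitz, with $0\le f(0)\le2L$. Define $\gamma$ by $e^{4\gamma}=1+\tau$, and assign to $\psi$ the pattern of integers

$$\lfloor f(i\gamma/m)/\gamma\rfloor,\qquad0\le i\le(m/\gamma)\log(1/t_*).$$

Consecutive entries differ by $0$ or $1$. So there are at most $(1+2L/\gamma)2^{(m/\gamma)\log(1/t_*)}$ patterns, which gives the bound for $M$. The quotient of two functions with the same pattern lies in $[e^{-2\gamma},e^{2\gamma}]$ on $[t_*,1]$.

For each pattern choose a representative $\chi$ and let

$$E_\chi:=\{x\in PX:\|x\|_\chi\le(1+\tau)e^{2\gamma}\}.$$

As a candidate take an estimator whose error on $E_\chi$ at noise level $(1+\tau)\delta$ is within $\delta^2$ of the infimum. If $\psi$ has the pattern of $\chi$, then $x'\in E_\chi\subset(1+\tau)^2A_\psi$. The error of this candidate at $x'$ is therefore at most

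$$e\bigl((1+\tau)^2A_\psi,(1+\tau)^2\delta\bigr)+\delta^2=(1+\tau)^2e(A_\psi,\delta)+\delta^2.$$

By (4), the elements $x$ and $x'$ generate the same data, and the assertion follows. □

**3.3. The error of the procedure.** Let $P_\alpha$ project onto the span of the $u_j$ with $s_j\ge\alpha$. As pilots we use the Moore–Penrose inverses $G(\alpha):=(QAP_\alpha)^\dagger$.

**Lemma 3.** *If $\|(I-Q)A\|\le\delta$ and $2\delta^2\le\alpha\le1$, then $\|G(\alpha)\|\le\sqrt{2/\alpha}$. Moreover $\|G(\alpha)QAx-x\|\le2\varphi(\alpha)$ for every index function $\varphi$ and $x\in A_\varphi$.*

*Proof.* On $P_\alpha X$ we have $\|QAx\|^2\ge(\alpha-\delta^2)\|x\|^2\ge\alpha\|x\|^2/2$. This gives the norm bound and $G(\alpha)QAP_\alpha=P_\alpha$. Thus

$$G(\alpha)QAx-x=G(\alpha)QA(I-P_\alpha)x-(I-P_\alpha)x.$$

The two terms are orthogonal, with norms at most $\sqrt2\varphi(\alpha)$ and $\varphi(\alpha)$. □

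**Theorem 1.** *Let $m\ge1$, $\delta\le1/4$, $L\ge\log(1/\delta)$, $Q\in\mathcal Q(\delta,L)$, $K\in\mathcal K_p$ and $0<\tau\le1$. The following hold with $C=C(m)$.*

(1) *There is an estimator $\hat x$ such that, for all $\psi\in\mathcal I_m$,*
$$e(A_\psi,\hat x,\delta)\le(1+\tau)^2e(A_\psi,\delta)+C\tau^{-3/2}\rho_\psi\Bigl(\delta\bigl(L^{1/(2p)}+\sqrt{\log(1/\delta)}\bigr)\Bigr).$$

(2) *Given an index function $\varphi$, there is an estimator $\hat x$ such that, for all $\psi\in\mathcal I_m$ with $\psi\le\varphi$,*
$$e(A_\psi,\hat x,\delta)\le(1+\tau)^2e(A_\psi,\delta)+C\tau^{-3/2}\rho_\varphi\bigl(\delta L^{1/(2p)}\bigr).$$

*Proof.* Let $\alpha_l:=4^{-l}$, $0\le l\le J$, with $J$ maximal such that $\alpha_J\ge2\delta^2$. For every index function $\varphi$ and every $\varepsilon\ge\delta$,

$$\min_l\{\varphi(\alpha_l)+\varepsilon/\sqrt{\alpha_l}\}\le4\rho_\varphi(\varepsilon). \tag{5}$$

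Indeed, a parameter $\alpha\ge\alpha_J$ can be rounded down to the grid. If $\alpha<\alpha_J$, then $\alpha<8\delta^2$, and $l=0$ gives at most $1+\varepsilon\le4\varepsilon/\sqrt\alpha$.

Apply Proposition 1 to the candidates from Lemma 2, with $T=I$, $G_l=G(\alpha_l)$, $\omega_l=\delta\sqrt{2/\alpha_l}\le1$ and $\beta=2\sqrt{\log(1/\delta)}$. Then $\kappa\le C\tau^{-1}L^{1/(2p)}+\beta$ and $e^{-\beta^2/4}=\delta$. By Lemma 3, for $x\in A_\psi$ every $j$ is allowed, with $b=2\psi(\alpha_j)$. Now (2) and (5) give the first assertion.

For the second one, use only the pilot which minimizes the left side of (5) for $\varepsilon=\delta L^{1/(2p)}$, and take $\beta=0$. □

*Remark 2.* For $Q=Q_\delta$ and $\tau=1/\log(1/\delta)$, the first estimator satisfies $e(A_\psi,\hat x,\delta)=(1+o(1))e(A_\psi,\delta)$ whenever $\rho_\psi(\delta)\log^2(1/\delta)=o(e(A_\psi,\delta))$. No relation between the eigenvectors of $K$ and the singular system of $A$ is required. Unlike the procedure in [14], ours uses $K$ itself, and we make no claim about its computational cost.

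## 4. LOWER BOUNDS

In all constructions the same noise variable enters several coordinates. A source condition which makes $x$ small in one of these coordinates allows us to read off the noise there and to remove it from the others. Different source conditions single out different coordinates.

**4.1. Noise of rank one.** Let $\mathcal M_1:=\{\varphi\in\mathcal M:\varphi(1)=1\}$.

**Theorem 2.** *Let $\delta\le\delta_0$ and $Q=Q_\delta$. There are $K\in\mathcal K_\infty$ of rank one and $\varphi_1,\varphi_2\in\mathcal M_1$ such that*

$$e(A_{\varphi_i},\delta)\le C\delta\quad(i=1,2),\qquad e(A_{\varphi_1}\cup A_{\varphi_2},\delta)\ge\sqrt\delta/8.$$

*Proof.* Let $k$ be the first index with $s_k\le\delta$. Then $s_k\asymp\delta$ and $s_N\asymp\delta^2$, so $k<N$ for small $\delta$. Put

$$f_1(t):=\frac{\sqrt\delta\,t}{t+s_k},\qquad f_2(t):=\frac{\delta\,t}{t+s_N},\qquad\varphi_i(t):=a_it+f_i(t),$$

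where $a_i\in(0,1)$ is chosen such that $\varphi_i(1)=1$. Then

$$\varphi_1(s_k)\ge\sqrt\delta/2,\quad\varphi_2(s_N)\ge\delta/2,\quad\varphi_1(s_N)\le C\delta^{3/2},\quad\varphi_2(s_k)\le2\delta. \tag{6}$$

Let $z:=(\sqrt\delta\,u_k+\delta u_N)/2$ and $K:=\delta^{-2}Az\otimes Az$. The trace of $K$ is at most $1/2$. The element $z$ is invisible, and it is the difference of $\sqrt\delta\,u_k/2\in A_{\varphi_1}$ and $-\delta u_N/2\in A_{\varphi_2}$. Lemma 1 gives the lower bound.

Let $P$ project onto the span of $u_1,\dots,u_N$. The data are equivalent to $w:=A^{-1}Qy_\delta=Px+gz$ with standard normal $g$. For $j\in\{k,N\}$ consider the estimator

$$w-\frac{w(j)}{z(j)}z=Px-\frac{x(j)}{z(j)}z. \tag{7}$$

Take $j=N$ on $A_{\varphi_1}$ and $j=k$ on $A_{\varphi_2}$. In both cases (6) gives $|x(j)/z(j)|\le C\sqrt\delta$ and $\|x-Px\|\le\varphi_i(s_N)\le C\delta$. Since $\|z\|\le\sqrt\delta$, the error is at most $C\delta$. □

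Along a sequence of noise levels, the covariance and the source conditions can be kept fixed.

**Corollary 1.** *There are $K\in\mathcal K_\infty$, $\varphi_1,\varphi_2\in\mathcal M_1$ and a sequence $\delta_n\to0$ such that, for $\delta=\delta_n$ and $Q=Q_\delta$,*

$$e(A_{\varphi_i},\delta)\le C\delta\log(1/\delta),\qquad e(A_{\varphi_1}\cup A_{\varphi_2},\delta)\ge\frac{\sqrt\delta}{8\log(1/\delta)}.$$

*Proof.* Choose $\delta_1$ small, $\delta_{n+1}\le\delta_n^6$, and $H_n:=2^n+\sum_{l<n}\delta_l^{-1}\le\log(1/\delta_n)$. Let $f_{i,n},z_n,K_n$ be the objects constructed above for $\delta_n$. Put $K:=\sum_n2^{-n}K_n$ and $\varphi_i(t):=a_it+\sum_nf_{i,n}(t)$, normalized as before.

Fix $\delta=\delta_n$. The element $2^{-n/2}z_n$ is invisible, which gives the lower bound.

We have $\sum_{l<n}f_{i,l}(t)\le CH_nt$ and $\sum_{l>n}f_{i,l}\le2\delta^3$. So the upper bounds in (6) grow by a factor of at most $CH_n$. The operators $K_l$ with $l>n$ vanish on $QY$. Those with $l<n$ add to $w$ a noise of root mean square norm at most $\delta H_n$, which vanishes in the coordinates $k$ and $N$. Hence (7) has error at most $CH_n\delta$. □

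**4.2. Incomparable source conditions.** Call $\varphi_1,\varphi_2$ *comparable* if $\varphi_1\le\lambda\varphi_2$ or $\varphi_2\le\lambda\varphi_1$ for some $\lambda\ge1$. In this case scaling gives

$$e(A_{\varphi_1}\cup A_{\varphi_2},\delta)\le\lambda\max_ie(A_{\varphi_i},\delta)$$

for all $K$ and $Q$. For every other pair in $\mathcal I_1$ no such inequality holds. To state this, let $e^*(F,\delta)$ be the infimum of $e(F,\delta)$ over all designs.

**Theorem 3.** *Let $\varphi_1,\varphi_2\in\mathcal I_1$ be incomparable, and let $\varphi:=\max\{\varphi_1,\varphi_2\}$. There is $K\in\mathcal K_1$ such that $e^*(A_{\varphi_1},\delta)=e^*(A_{\varphi_2},\delta)=0$ for all $\delta>0$, while*

$$e^*(A_{\varphi_1}\cup A_{\varphi_2},\delta)\asymp\rho_\varphi(\delta),\qquad\delta\to0.$$

*There is also $K\in\mathcal K_\infty$ for which both individual errors vanish and the error on the union is at least $c\rho_\varphi(\delta/\log(1/\delta))$ for small $\delta$.*

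*Proof.* Both quotients $\varphi_i/\varphi$ have lower limit $0$ at $t=0$. Between $s_{j+2}$ and $s_j$ they change by a bounded factor only. So we can choose pairwise distinct odd indices $j=j(l,i,n)>2^l$, for $l,n\ge1$ and $i=1,2$, with $\varphi_i(s_j)\le4^{-n}\varphi(s_j)$. Put

$$z_l:=\frac12\Bigl(\varphi(s_{2^l})u_{2^l}+\sum_{i,n}2^{-n}\varphi(s_{j(l,i,n)})u_{j(l,i,n)}\Bigr).$$

These elements have disjoint supports. They satisfy $\|z_l\|_\varphi\le1$ and $\|Az_l\|\le\Theta(s_{2^l})$. Splitting the coordinates according to which $\varphi_i$ is larger, we see that $z_l\in A_{\varphi_1}-A_{\varphi_2}$. Let

$$K:=\sum_l\lambda_l\frac{Az_l\otimes Az_l}{\|Az_l\|^2},$$

with $\lambda_l=1$ for the first assertion and $\lambda_l=1/(2l^2)$ for the second.

For $j$ in the support of $z_l$ we observe $\langle y_\delta,v_j\rangle/\sqrt{s_j}=x(j)+\gamma_lz_l(j)$, where the random number $\gamma_l$ does not depend on $j$. All other coordinates are observed exactly. If $x\in A_{\varphi_i}$, then the observation with index $j(l,i,n)$ determines $\gamma_l$ up to an error $2^{1-n}$. Thus any finite set of coordinates can be recovered to any accuracy from finitely many data, uniformly on $A_{\varphi_i}$. Since $\varphi_i(0+)=0$, we obtain $e^*(A_{\varphi_i},\delta)=0$.

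Let $l$ be minimal with $\Theta(s_{2^l})\le\delta\sqrt{\lambda_l}$. Since $\Theta(s_{2^l})\le C2^{-rl}$, we have $2\le l\le C\log(1/\delta)$ for small $\delta$. The element $z_l$ is invisible for every design, so the error on the union is at least $\varphi(s_{2^l})/8$. By minimality of $l$,

$$\rho_\varphi\bigl(\delta\sqrt{\lambda_{l-1}}\bigr)\le2\varphi(s_{2^{l-1}})\le2c_0^{-1}\varphi(s_{2^l}).$$

Together with (2) this proves both lower bounds.

For the upper bound choose $Q$ so large that $\|(I-Q)A\|\le\delta$ and each $A_{\varphi_i}$ admits an estimator with error at most $\delta$ at noise level $2\delta$. Apply Proposition 1 to these two candidates, with $T=I$, $\tau=1$, $\beta=0$ and the single pilot which minimizes (5) for $\varepsilon=\delta$. By Lemma 3 the error on the union is at most $C\rho_\varphi(\delta)$. □

**4.3. Many source conditions.** We now use $d$ noise variables and $2^d$ source conditions. The lower bound is an instance of Assouad's argument [17, Chapt. 2]. Lacunary sums like those below are a standard device in interpolation theory [3].

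**Proposition 2.** *Let $\varphi\in\mathcal I_1$, $0<\theta\le1/2$ and $1\le d\le k\le N$. Suppose that*

$$s_{k-d+1}\,\varphi(s_k)^2\le\delta^2d^{1/p}. \tag{8}$$

*Let $k=j_0<j_1<\dots<j_{2d}$ be such that the numbers $t_i:=s_{j_i}$ obey*

$$\varphi(t_{i+1})\le\theta\varphi(t_i),\qquad\varphi(t_i)/t_i\le\theta\varphi(t_{i+1})/t_{i+1}. \tag{9}$$

*Let $Q$ project onto the span of the $v_j$ with $j\in S:=\{1,\dots,N\}\cup\{j_1,\dots,j_{2d}\}$. Then there are $K\in\mathcal K_p$ and functions $\psi_\sigma\in\mathcal M$, $\sigma\in\{0,1\}^d$, with $\psi_\sigma\le\varphi$ and*

$$e(A_{\psi_\sigma},\delta)\le2\theta\varphi(s_k)+\varphi(\delta^2),\qquad e\Bigl(\bigcup_\sigma A_{\psi_\sigma},\delta\Bigr)\ge\frac{\varphi(s_k)}{48}.$$

*Proof.* Put $I_\sigma:=\{0\}\cup\{2l-\sigma_l:1\le l\le d\}$ and

$$\psi_\sigma(t):=\frac14\sum_{i\in I_\sigma}\varphi(t_i)\frac t{t+t_i}.$$

Bound the terms with $t_i\le t$ by $\varphi(t_i)$ and the others by $t\varphi(t_i)/t_i$. By (9) each group sums to at most $2\varphi(t)$, so $\psi_\sigma\le\varphi$. If $t=t_i$ with $i\notin I_\sigma$, then each group sums to at most $2\theta\varphi(t_i)$. Therefore

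$$\psi_\sigma(t_i)\ge\varphi(t_i)/8\quad(i\in I_\sigma),\qquad\psi_\sigma(t_i)\le\theta\varphi(t_i)\quad(i\notin I_\sigma). \tag{10}$$

For $1\le l\le d$ and $1\le i\le2d$ let

$$a_l:=\frac{\varphi(s_k)}{12\sqrt d}u_{k-l+1},\qquad b_i:=\frac{\varphi(t_i)}{12\sqrt d}u_{j_i},\qquad z_l:=a_l+b_{2l-1}-b_{2l},$$

and put $K:=\delta^{-2}\sum_lAz_l\otimes Az_l$. The $z_l$ have disjoint supports. By (8), the $d$ nonzero eigenvalues of $K$ are at most $d^{1/p-1}/48$. Since $\min\{n,d\}\,d^{1/p-1}\le n^{1/p}$ for all $n$, we have $K\in\mathcal K_p$. The data are equivalent to

$$w=P_Sx+\sum_lg_lz_l,$$

where $P_S$ is the coordinate projection and the $g_l$ are independent standard normal variables.

Consider the elements

$$x_\sigma:=\sum_l\bigl(\sigma_l(a_l+b_{2l-1})+(1-\sigma_l)b_{2l}\bigr)=x_0+\sum_l\sigma_lz_l.$$

By (10) we have $\|x_\sigma\|_{\psi_\sigma}^2\le2d\cdot64/(144d)<1$. At $x_\sigma$ the data are equivalent to $(\sigma_l+g_l)_{l\le d}$. Take $\sigma$ uniformly distributed and apply (3) in each direction $z_l$. The mean square error of any estimator is then at least $\sum_l\|z_l\|^2/16\ge\varphi(s_k)^2/48^2$.

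If $\sigma$ is known, put $n_l:=j_{2l-1+\sigma_l}$ and $\hat x:=w-\sum_l\bigl(w(n_l)/z_l(n_l)\bigr)z_l$. The noise cancels. Since $2l-1+\sigma_l\notin I_\sigma$, the bound (10) gives, for $x\in A_{\psi_\sigma}$,

$$\|\hat x-P_Sx\|^2=\sum_l\frac{x(n_l)^2\|z_l\|^2}{z_l(n_l)^2}\le3\varphi(s_k)^2\sum_l\frac{x(n_l)^2}{\varphi(s_{n_l})^2}\le3\theta^2\varphi(s_k)^2.$$

Finally, $\|x-P_Sx\|\le\varphi(\delta^2)$. □

*Remark 3.* The covariances in Theorem 2 and Proposition 2 can be made nonsingular on the data. In both cases $2K\in\mathcal K_p$, so $K+\varepsilon Q\in\mathcal K_p$ for small $\varepsilon$. The lower bounds persist under added noise. The upper bounds come from linear estimators, and hence they change arbitrarily little.

## 5. OPTIMALITY OF THE BOUNDS

**5.1. The multiplicative loss.** For the design $Q_\delta$ let

$$\Pi_p(\delta):=\sup_{K\in\mathcal K_p}\ \inf_{\hat x}\ \sup_{\varphi\in\mathcal M_1}\frac{e(A_\varphi,\hat x,\delta)}{e(A_\varphi,\delta)}.$$

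**Theorem 4.** *Under Assumption 1, for $1\le p\le\infty$ and $\delta\le\delta_0$,*

$$c\,\delta^{-1/2}\le\Pi_p(\delta)\le C\delta^{-1/2}\sqrt{\log(1/\delta)}.$$

*Proof.* The lower bound follows from Theorem 2.

For the upper bound let $\|K\|\le1$. Every $\varphi\in\mathcal M_1$ satisfies $t\le\varphi(t)\le1$. Since $\pm\varphi(s_{N+1})u_{N+1}$ generate the same data,

$$e(A_\varphi,\delta)\ge\varphi(s_{N+1})\ge c_0\varphi(\delta^2)\ge c_0\delta^2. \tag{11}$$

Let $P$ project onto the span of $u_1,\dots,u_N$. The data are equivalent to $w=A^{-1}Qy_\delta=Px+D\zeta$. Here $\zeta$ is standard Gaussian in $QY$, and $D:=\delta A^{-1}(QKQ)^{1/2}$ obeys $\|D\|\le1$ and $\|AD\|\le\delta$.

We construct pilots which depend on $K$, following the optimal recovery scheme of Melkman and Micchelli [15]. Let $R_l:=2^l\sqrt\delta$, $0\le l\le J$, with $J$ minimal such that $R_J\ge1/\delta$. Define

$$[x]_l^2:=R_l^{-2}\sum_{\delta^2<s_i\le\delta}\frac{x(i)^2}{s_i},\qquad\omega_l:=\sup\bigl\{\|Dh\|:[Dh]_l^2+\|h\|^2\le1\bigr\}.$$

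Then $\omega_0\le\dots\le\omega_J\le1$.

On $PX\times QY$ consider the quadratic form $[x]_l^2+\|h\|^2$. It is positive definite on the subspace $V:=\{(x,h):x+Dh=0\}$. So it has a unique minimizer subject to $x+Dh=w$, which depends linearly on $w$. Let $\Gamma_lw$ be the first component of this minimizer.

Any pair $(x,h)$ differs from the minimizer for $w=x+Dh$ by an element of $V$. The minimizer is orthogonal to $V$ with respect to the form. Hence the value of the form at the difference is at most its value at $(x,h)$, which gives

$$\|\Gamma_l(x+Dh)-x\|\le\omega_l\bigl([x]_l^2+\|h\|^2\bigr)^{1/2}. \tag{12}$$

In particular $\|\Gamma_lD\|\le\omega_l$.

Now fix $\varphi\in\mathcal M_1$ and put

$$R:=\max_{\delta^2\le t\le\delta}\varphi(t)/\sqrt t\ \in[\sqrt\delta,1/\delta].$$

Choose $j$ with $R\le R_j\le2R$. For $x\in A_\varphi$ and $l\ge j$ we have $[Px]_l\le1$, so (12) yields

$$\|\Gamma_lPx-x\|\le\varphi(\delta^2)+\omega_l. \tag{13}$$

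We claim that

$$\omega_j\le8\delta^{-1/2}e(A_\varphi,\delta). \tag{14}$$

Since $\varphi\in\mathcal I_1$, the function $\varphi(t)/\sqrt t$ varies on $[\delta^2,\delta]$ by a factor of at most $\delta^{-1/2}$. Thus $\varphi(t)^2\ge\delta R_j^2t/4$ on this interval. For $t>\delta$ we have $\varphi(t)^2\ge t^2\ge\delta^3/t$. If $z=Dh$ and $[z]_j^2+\|h\|^2\le1$, it follows that

$$\|z\|_\varphi^2\le\frac4\delta[z]_j^2+\frac{\|Az\|^2}{\delta^3}\le\frac4\delta[z]_j^2+\frac{\|h\|^2}\delta\le\frac4\delta.$$

So $\sqrt\delta\,z/2$ belongs to $A_\varphi$, and it is invisible. Lemma 1 with $x'=0$ proves (14).

Take the candidates from Lemma 2 with $m=\tau=1$ and $L=\log(1/\delta)$. Apply Proposition 1 with $p=1$, $T=(QKQ)^{1/2}$, $G_l=\Gamma_lA^{-1}$ and $\beta=3\sqrt{\log(1/\delta)}$. The resulting estimator does not depend on $\varphi$, and by (13)

$$e(A_\varphi,\hat x,\delta)\le4e(A_\varphi,\delta)+C\Bigl(\varphi(\delta^2)+\delta^2+\omega_j\sqrt{\log(1/\delta)}\Bigr).$$

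The bounds (11) and (14) complete the proof. □

We have not determined whether a logarithmic factor is needed in Theorem 4.

**5.2. The additive loss.** Here the bounds match up to constants. Fix $0<\mu<1$ and $\lambda>1$, let $\varphi(t):=t^\mu$, and define

$$\Delta(\delta,L):=\sup_{K\in\mathcal K_p}\ \sup_{Q\in\mathcal Q(\delta,L)}\ \inf_{\hat x}\ \sup_{\psi\in\mathcal M,\ \psi\le\varphi}\bigl\{e(A_\psi,\hat x,\delta)-\lambda e(A_\psi,\delta)\bigr\}.$$

Let $n_\delta:=\delta^{-1/(2r\mu+r+1/(2p))}$. The worst-case rate from [14] is then

$$\varphi(\Theta_p^{-1}(\delta))=n_\delta^{-2r\mu}=\bigl(\delta n_\delta^{1/(2p)}\bigr)^{2\mu/(2\mu+1)}. \tag{15}$$

**Theorem 5.** *Under Assumption 1, for $1\le p\le\infty$, $\delta\le\delta_0$ and all $L\ge2\log(1/\delta)$,*

$$\Delta(\delta,L)\asymp\bigl(\delta\,\min\{L,n_\delta\}^{1/(2p)}\bigr)^{2\mu/(2\mu+1)}.$$

*The constants and $\delta_0$ depend only on $A,p,\mu,\lambda$. The lower bound is attained by designs with $\|(I-Q)A\|\le C(\operatorname{rank}Q)^{-r}$.*

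*Proof.* For $L\le n_\delta$ the upper bound follows from Theorem 1(2) with $(1+\tau)^2\le\lambda$, because $\rho_\varphi(\varepsilon)\le2\varepsilon^{2\mu/(2\mu+1)}$ for $\varepsilon\le1$.

For $L>n_\delta$ use $G(\alpha)Qy_\delta$ with $\alpha=n_\delta^{-2r}$, which exceeds $2\delta^2$ for small $\delta$. The operator $G(\alpha)$ has rank at most $Cn_\delta$. By Lemma 3 and Assumption 2, its error on $A_\varphi$ is at most $2\alpha^\mu+C\delta n_\delta^{1/(2p)}/\sqrt\alpha$. This has the order (15).

For the lower bound put

$$\theta:=\frac1{288\lambda},\qquad d:=\lfloor c_1\min\{L,n_\delta\}\rfloor,\qquad\varepsilon:=\delta d^{1/(2p)},$$

where $c_1\le1$ is a small constant. For small $\delta$ we have $d\ge1$ and $d\asymp\min\{L,n_\delta\}$.

Let $k$ be minimal with $s_k^{2\mu+1}\le c_0\varepsilon^2$. By (15) we have $s_k\le n_\delta^{-2r}$, so $k\ge cn_\delta$ with $c$ independent of $c_1$. Thus $k\ge2d$ if $c_1$ is small. Then $s_{k-d+1}\le s_k/c_0$, which proves (8).

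By minimality of $k$,

$$s_k\ge c\,\varepsilon^{2/(2\mu+1)}\ge c\,\delta^{2/(2\mu+1)}. \tag{16}$$

Hence $s_k/\delta^2\to\infty$, uniformly in $L$. For small $\delta$ we obtain $k\le N$ and $\varphi(\delta^2)\le\theta\varphi(s_k)$.

Let $q:=\theta^{1/\min\{\mu,1-\mu\}}$. Starting with $t_0=s_k$, let $t_{i+1}$ be the largest $s_j$ not exceeding $qt_i$. Then (9) holds, and $t_{i+1}\ge c_0qt_i$. Since $\delta^2\ge e^{-L}$ and $d\le c_1L$, for small $c_1$ we get

$$t_{2d}\ge\delta^2(c_0q)^{2d}\ge e^{-2L}.$$

So the design from Proposition 2 belongs to $\mathcal Q(\delta,L)$. Its rank is at most $N+2d\le2N$, which gives the last assertion of the theorem.

By Proposition 2, every estimator has error at least $\varphi(s_k)/48$ on some $A_{\psi_\sigma}$, while $e(A_{\psi_\sigma},\delta)\le3\theta\varphi(s_k)$. Therefore

$$\Delta(\delta,L)\ge\Bigl(\frac1{48}-3\lambda\theta\Bigr)\varphi(s_k)=\frac{s_k^\mu}{96},$$

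and (16) completes the proof. □

*Remark 4.* The designs in the lower bound satisfy Assumption 4 of [14]. For $L\ge n_\delta$ the theorem therefore shows that, under the assumptions of [14] alone, a bound by the individual minimax errors needs a remainder as large as the worst-case rate. For $L\asymp\log(1/\delta)$ the remainder drops to the deterministic rate at the noise level $\delta\log^{1/(2p)}(1/\delta)$.

The estimator in the definition of $\Delta$ may use $\mu$. If $\log(1/\delta)\le L^{1/p}$ and $L\le n_\delta$, then Theorem 1(1) attains the same order without this knowledge.

## APPENDIX: THE SELECTION PRINCIPLE

The proof combines three known devices. The data are duplicated by adding and subtracting noise, as in Nemirovski [16]. Candidates are compared through linear functionals, as in Goldenshluger [8] and, for ill-posed problems, Chen, Pereverzyev and Xu [7]. The pilot is chosen by a form of Lepskiĭ's principle [12] due to Goldenshluger and Lepski [9]. The class $\mathcal K_p$ enters through the following estimate.

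**Lemma 4.** *Let $\zeta$ be a finite-dimensional centered Gaussian element with covariance in $\mathcal K_p$. Let $W:=\max_{i\le n}|\langle\zeta,w_i\rangle|$, where $\|w_i\|\le1$ and $n\ge2$. Then for $\beta\ge0$*

$$\mathbf E\bigl(W-6(\log n)^{1/(2p)}-\beta\bigr)_+^2\le2e^{-\beta^2/2}.$$

*Proof.* Let $d:=\lceil\log n\rceil\le3\log n$. Split $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ is the projection onto eigenvectors for the $d$ largest eigenvalues of the covariance. Then $\mathbf E\|\zeta_1\|^2\le d^{1/p}$, and the covariance of $\zeta_2$ has norm at most $d^{1/p-1}$. The maximal inequality for Gaussian variables [2, Sect. 2.5] gives

$$\mathbf EW\le d^{1/(2p)}+\sqrt{2d^{1/p-1}\log(2n)}\le3d^{1/(2p)}\le6(\log n)^{1/(2p)}.$$

All variances are at most one. Hence $P(W>\mathbf EW+t)\le e^{-t^2/2}$ by Gaussian concentration [2, Thm. 5.8]. The expectation in question is thus at most $\int_0^\infty2te^{-(\beta+t)^2/2}\,dt\le2e^{-\beta^2/2}$. □

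**Lemma 5.** *Let $|\cdot|$ be a seminorm on $X$, let $\tilde x_0,\dots,\tilde x_J\in X$, and let $0\le\Psi_0\le\dots\le\Psi_J$. Put*

$$H_j:=\max_{l\ge j}\bigl(|\tilde x_j-\tilde x_l|-2\Psi_l\bigr)_+,$$

*and let $\bar\jmath$ minimize $H_j+2\Psi_j$. If $\Phi\ge0$ and $|\tilde x_l-x|\le\Phi+\Psi_l$ for all $l\ge j$, then $|\tilde x_{\bar\jmath}-x|\le5(\Phi+\Psi_j)$.*

*Proof.* We have $H_j\le2\Phi$, and so $H_{\bar\jmath}+2\Psi_{\bar\jmath}\le2\Phi+2\Psi_j$. If $\bar\jmath\le j$, then

$$|\tilde x_{\bar\jmath}-\tilde x_j|\le H_{\bar\jmath}+2\Psi_j\le2\Phi+4\Psi_j.$$

Otherwise

$$|\tilde x_{\bar\jmath}-\tilde x_j|\le H_j+2\Psi_{\bar\jmath}\le4\Phi+2\Psi_j.$$

In both cases add $|\tilde x_j-x|\le\Phi+\Psi_j$. □

*Proof of Proposition 1.* Generate an independent copy $\xi'$ of $Q\xi$. Define $a>0$ by $1+a^2=(1+\tau)^2$, and put

$$y':=Qy_\delta+\delta a\xi',\qquad y'':=Qy_\delta-\delta\xi'/a.$$

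These are jointly Gaussian and uncorrelated, hence independent. They are data for (1) at the noise levels $(1+\tau)\delta$ and $\gamma\delta$, where $\gamma:=\sqrt{1+a^{-2}}\le\sqrt{2/\tau}$. We may thus write $y''=QAx+\gamma\delta T\zeta$ with $\zeta$ independent of $y'$.

Let $x_i:=\hat x_i(y')$ and $\tilde x_l:=G_ly''$. Let $U$ consist of $0$ and the normalized nonzero differences $x_i-x_{i'}$. It has at most $M^2$ elements. Put $|z|:=\max_{v\in U}|\langle z,v\rangle|$.

Choose $\bar\jmath$ as in Lemma 5 with $\Psi_l:=(1+6\gamma\kappa)\omega_l$, and write $\tilde x:=\tilde x_{\bar\jmath}$. The estimator $\hat x$ is the first candidate $x_i$ which is nearest to $\tilde x$ in the norm of $X$.

For every $i$,

$$\begin{aligned}\|\hat x-x\|^2-\|x_i-x\|^2&=\|\hat x-\tilde x\|^2-\|x_i-\tilde x\|^2+2\langle\hat x-x_i,\tilde x-x\rangle\\&\le2\bigl(\|\hat x-x\|+\|x_i-x\|\bigr)\,|\tilde x-x|.\end{aligned}$$

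Consequently

$$\|\hat x-x\|\le\min_i\|x_i-x\|+2|\tilde x-x|. \tag{17}$$

Condition on the candidates, so that $U$ is fixed. Let

$$W:=\max_{l\le J}\ \max_{v\in U}\ \omega_l^{-1}|\langle\zeta,\delta T^*G_l^*v\rangle|,$$

with $0/0:=0$. By Lemma 4 we have $\mathbf E(W-6\kappa)_+^2\le2e^{-\beta^2/2}$. For $l\ge j$,

$$|\tilde x_l-x|\le b+\omega_l+\gamma\omega_lW\le\Phi+\Psi_l,\qquad\Phi:=b+\gamma\omega_J(W-6\kappa)_+.$$

Lemma 5 now yields

$$(\mathbf E|\tilde x-x|^2)^{1/2}\le5\bigl(b+\sqrt2\,\gamma e^{-\beta^2/4}\omega_J+(1+6\gamma\kappa)\omega_j\bigr).$$

Since $\kappa\ge\sqrt{\log2}$, the assertion follows from (17) and Minkowski's inequality. □
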